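# Sharp cut bounds for generalized mean field inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized mean field (GMF) inference replaces a graphical model by a product of distributions on disjoint clusters. Xing, Jordan and Russell bounded its error by the total weight of the cut, whatever the potentials inside the clusters. We identify the best bound of this kind for pairwise cross-border potentials. It is governed by a log-determinant cut weight, the value of a concave maximization problem over positive semidefinite matrices. For every set of cross-border couplings, this weight determines the worst-case error of the optimal GMF approximation up to constants. The constants depend only on the number of neighbors of a cluster and, for binary variables, logarithmically on the total coupling at a variable. For two clusters we also obtain the leading coefficient, 1/2. A companion result determines the error of the worst GMF fixed point, which can be exponentially larger.

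## 1 Introduction

How much can be learned about a cluster-based approximation by looking only at the edges that were cut? Any method that chooses clusters by graph partitioning assumes an answer. Xing, Jordan and Russell (2004) showed that the Kullback-Leibler divergence of a GMF fixed point lies between $aW$ and $bW$, where $W$ is the cut weight and $a,b$ do not involve the potentials inside the clusters. However, the constant $a$ produced by their proof is always zero. Their theorem therefore leaves open whether $W$ is the right measure of a cut.

Much more is now known about upper bounds, mainly for clusters consisting of one variable. For an Ising model with $n$ spins and coupling matrix $\Theta$, Basak and Mukherjee (2017) showed that the error is $o(n)$ when $\|\Theta\|_F^2=o(n)$. Jain, Koehler and Risteski (2019) proved the bound $O((n\|\Theta\|_F)^{2/3})$, and Augeri (2019) proved $O(\sqrt n\|\Theta\|_F)$. Lacker et al. (2022) and Sheng et al. (2025) treat mean field and structured approximations under log-concavity, an assumption that restricts the internal potentials.

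The closest earlier result is that of Eldan (2018), who bounds the error by
$$3\log\det\big(I+|\Theta|\operatorname{Cov}(p)\big),\qquad |\Theta|=(\Theta^2)^{1/2}. \tag{1}$$
His proof also applies to clusters, with $\Theta$ holding the cross-border couplings. To our knowledge, the tightness of such bounds has been established only on particular families of models. Indeed, $W$ and (1) can both be too large by a polynomial factor on the same cut (Section 5).

In this paper we give a cut weight for which upper and lower bounds match on *every* cut, with the constants described above. The upper bound uses Eldan's decomposition method, in the Gaussian channel form of El Alaoui and Montanari (2022), with a channel optimized for the cut. The main new contributions are the weight itself and the lower bound. The latter shows that no bound depending only on the cross-border couplings can do better, beyond those constants.

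## 2 The GMF approximation and its worst-case error

Let the variables be divided into clusters $C_1,\dots,C_k$, and write $x_a$ for the vector of variables in $C_a$. The variables are either all *binary*, with values $\pm1$, or all *continuous*, with values in $[-1,1]$. Tabular potentials on larger alphabets are covered by Corollary 3. The model is
$$p(dx)\propto e^{f(x)}\prod_a\mu_a(dx_a),\qquad f(x)=\sum_{a<b}x_a^tA_{ab}x_b=x^t\Theta x, \tag{2}$$
where $\Theta$ is symmetric with zero diagonal blocks. The probability measures $\mu_a$ are arbitrary. They represent all potentials internal to the clusters, of any order.

Clusters $a$ and $b$ are *neighbors* if $A_{ab}\ne0$. Let $\Delta\ge1$ be the largest number of neighbors of a cluster. For binary variables, let $\beta$ be the largest absolute row or column sum of any $A_{ab}$. For continuous variables, set $\beta=0$. The cut weight $W$ is the sum of the absolute entries of the matrices $A_{ab}$, $a<b$.

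A product $q=\prod_aq_a$ is a *GMF fixed point* if
$$q_a(dx_a)\propto\exp\Big\{\sum_{b\ne a}x_a^tA_{ab}\,\mathbb E_qx_b\Big\}\mu_a(dx_a)\quad\text{for all }a, \tag{3}$$
where $A_{ba}=A_{ab}^t$. Every product that minimizes $\mathrm{KL}(q\|p)$ is a fixed point. Holding the couplings fixed, define
$$\mathcal E=\sup_{\mu}\ \inf_{q\text{ product}}\mathrm{KL}(q\|p),\qquad \mathcal E_{\rm fix}=\sup_\mu\ \sup_{q\text{ fixed point}}\mathrm{KL}(q\|p).$$
Thus $\mathcal E$ is the smallest bound, valid for all internal potentials, on the gap between the log partition function and its optimal GMF lower bound. In this notation the theorem of Xing et al. (2004) reads $0\le\mathcal E_{\rm fix}\le4W$.

For binary variables, requiring the $\mu_a$ to be strictly positive does not change $\mathcal E$, because $\min_q\mathrm{KL}(q\|p)$ is lower semicontinuous in $p$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

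## 3 Matching bounds on GMF approximation

For $A\in\mathbb R^{n_1\times n_2}$, define the *log-determinant cut weight*
$$\Psi(A)=\log\max_{U_1,U_2}\det(I+U_1^tAU_2). \tag{4}$$
Here $U_a$ has $n_a$ rows, each of Euclidean norm at most one, and the common number of columns is arbitrary.

Fix any maximizer, and let $s_1\ge s_2\ge\cdots$ be the singular values of $U_1^tAU_2$. Since $|\det(I+M)|\le\prod_l(1+s_l(M))$, we may rotate $U_1$ and $U_2$ so that $U_1^tAU_2=\operatorname{Diag}(s)$. Hence $\Psi(A)=\sum_l\log(1+s_l)$. We also set
$$R(A)=\sum_l\frac{s_l}{1+s_l},\qquad N(A)=\max_{\|x\|_\infty,\|y\|_\infty\le1}x^tAy.$$
The quantity $R$ is an effective rank, and $N$ is a version of the cut norm. They satisfy
$$R\le\min\{\Psi,\operatorname{rank}A\},\qquad \log(1+N)\le\Psi\le\sum_ls_l\le\min\Big\{2N,\sum_{ij}|A_{ij}|\Big\}. \tag{5}$$
The lower bound on $\Psi$ comes from using one column in (4). The bound $2N$ is Grothendieck's inequality, whose constant is less than 2 (see Pisier, 2012).

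Write $\Psi_{ab},R_{ab},N_{ab}$ for these quantities at $A_{ab}$, and put
$$W^*=\sum_{a<b}\min\{\Psi_{ab},\Psi_{ab}^2\}.$$

**Theorem 1 (Sharp GMF bound).** *For every choice of cross-border couplings:*

*(i) The optimal GMF approximation satisfies*
$$\frac{c\,W^*}{\Delta^2\log(2+\beta)}\ \le\ \mathcal E\ \le\ \sum_{a<b}\min\Big\{\tfrac12\Psi_{ab}+2R_{ab},\ 12\Delta\Psi_{ab}^2\Big\}\ \le\ 12\Delta W^*.$$

*(ii) For two clusters,*
$$\tfrac12\Psi_{12}-CR_{12}\log(2+\beta)\ \le\ \mathcal E\ \le\ \tfrac12\Psi_{12}+2R_{12}.$$

*(iii) Whatever the value of $\Delta$, we have $\mathcal E\le\frac52\Psi(\Theta)$.*

The constants involve neither the number of clusters nor their sizes. By (5), the middle upper bound in (i) never exceeds $\frac52W$. For continuous variables there is no restriction on the strength of the couplings.

The GMF iteration may stop at a fixed point that is not optimal. The error in that case is governed by $N$.

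**Theorem 2 (Arbitrary fixed points).** *For every choice of cross-border couplings,*
$$\frac1{5\Delta^2}\sum_{a<b}\min\{N_{ab},N_{ab}^2\}\ \le\ \mathcal E_{\rm fix}\ \le\ \sum_{a<b}\min\{4N_{ab},\,8\Delta N_{ab}^2\}\ \le\ 4W.$$

Now suppose that the variables take values in $\{0,\dots,m\}$ and that the cross-border potentials are arbitrary pairwise tables. Let $\chi_u(x)=2\cdot\mathbf 1\{x=u\}-1$, applied coordinatewise. Up to terms that can be absorbed into the $\mu_a$,
$$f=\sum_{a<b}\sum_{u,v=1}^m\chi_u(x_a)^tA_{ab}^{uv}\chi_v(x_b).$$
Define $W^*$ by summing over all the matrices $A^{uv}_{ab}$, and $\beta$ by maximizing over them.

**Corollary 3 (Tabular potentials).**
$$\frac{c\,W^*}{m^2\Delta^2\log(2+\beta)}\le\mathcal E\le12m^2\Delta W^*.$$

The Appendix contains the proofs. Under $W$, every severed edge is charged separately. Under $\Psi$, couplings of opposite sign can cancel, and many edges that transmit the same quantity are charged only logarithmically.

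## 4 Cut weights via semidefinite optimization

### 4.1 A concave program

Setting $\Sigma_a=U_aU_a^t$ in (4) gives
$$\Psi(A)=\max\big\{g(\Sigma_1,\Sigma_2):\ \Sigma_a\succeq0,\ \operatorname{diag}(\Sigma_a)\le1\big\},$$
where $g=\sum_l\log\big(1+s_l(\Sigma_1^{1/2}A\Sigma_2^{1/2})\big)$. The constraints are of the kind used in semidefinite relaxations of graph partitioning.

The objective is concave. To see this, take a compact singular value decomposition $\Sigma_1^{1/2}A\Sigma_2^{1/2}=O_1SO_2^t$. For any factorization $A=F_1^tF_2$, let $M_a$ be the matrix obtained by stacking $I$ on $F_a\Sigma_a^{1/2}O_a$. Then $M_1^tM_2=I+S$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give $\det(M_1^tM_2)^2\le\prod_a\det(M_a^tM_a)$, so
$$g(\Sigma_1,\Sigma_2)\le\tfrac12\sum_{a=1}^2\log\det(I+F_a\Sigma_aF_a^t). \tag{6}$$
When $\Sigma_1,\Sigma_2\succ0$, equality holds for $F_a=S^{1/2}O_a^t\Sigma_a^{-1/2}$. On such pairs $g$ is thus a minimum of concave functions. By continuity it is concave everywhere.

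### 4.2 A balanced factorization

Both directions of Theorem 1 rest on the optimality conditions for (4). The next lemma is a determinantal version of the Grothendieck–Pietsch factorization (see Pisier, 2012). Obtaining a normal form by maximizing a determinant is an idea familiar from Lewis (1978).

**Lemma 4.** *Let $A\neq0$, and let $S=\operatorname{Diag}(s)$, padded with zeros if necessary. There are matrices $F_1,F_2$, matrices $U_1,U_2$ with rows of norm at most one, and nonnegative diagonal matrices $\Lambda_1,\Lambda_2$ such that*
$$A=F_1^tF_2,\qquad F_aU_a=S^{1/2},\qquad F_a^t(I+S)^{-1}F_a\preceq\Lambda_a,\qquad \operatorname{tr}\Lambda_a=R(A).$$
*In particular,*
$$\sum_l\frac{(F_ax)_l^2}{1+s_l}\le R(A)\quad\text{whenever }\|x\|_\infty\le1. \tag{7}$$

We shall also use the tangent inequality for $\log\det$: for $P\succeq0$,
$$\log\det(I+P)\le\Psi-R+\operatorname{tr}\big((I+S)^{-1}P\big). \tag{8}$$
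For the factors in Lemma 4, it gives $\log\det(I+F_a\Sigma F_a^t)\le\Psi$ for every feasible $\Sigma$. Stack the factors of two matrices, and apply (6) and Fischer's determinant inequality. This shows that $\Psi(A+A')\le\Psi(A)+\Psi(A')$.

## 5 Examples and comparisons

### 5.1 Cuts of equal weight

Table 1 lists four cuts between two clusters of $n$ variables each. All have $W=n$ and $\beta\le1$.

Table 1: Worst-case errors for cuts of the same weight.

| $A$ | $\Psi(A)$ | $\mathcal E$ | $\mathcal E_{\rm fix}$ |
|---|---|---|---|
| identity | $n\log2$ | $\asymp n$ | $\asymp n$ |
| $H/n$, with $H$ Hadamard | $n\log(1+n^{-1/2})$ | $\asymp\sqrt n$ | $\asymp\sqrt n$ |
| $r$ equal diagonal blocks, entries $r/n$ | $r\log(1+n/r)$ | $\asymp r\log(1+n/r)$ | $\asymp n$ |
| all entries $1/n$ | $\log(1+n)$ | $\frac12\log n+O(1)$ | $\asymp n$ |

To check the values of $\Psi$, note that $\sum_ls_l\le n\|A\|$. A matrix of rank $r$ therefore has $\Psi\le r\log(1+n\|A\|/r)$. Equality is attained by block indicator matrices, or by $U_1=I$ and $U_2=H^t/\sqrt n$ in the Hadamard case.

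### 5.2 Comparison with Eldan's bound

Apply (6) to a factorization of $\Theta$ with $F_1^tF_1=F_2^tF_2=|\Theta|$. This gives
$$\Psi(\Theta)\le\max_{\Sigma\succeq0,\ \operatorname{diag}\Sigma\le1}\log\det(I+|\Theta|\Sigma).$$
Theorem 1(iii) therefore implies, up to absolute constants, the rank and Schatten norm bounds that Eldan derives from (1).

The gain can be polynomial. Let $A=A'\oplus A''$. The block $A'$ consists of $n$ disjoint stars, each with its center in $C_1$, with $n$ leaves in $C_2$, and with edge weights $n^{-3/2}$. The block $A''$ is $n\times n$ with all entries $1/n$. By subadditivity and (5),
$$\mathcal E\le\tfrac52\big(\sqrt n+\log(1+n)\big).$$

On the other hand, $W\ge n$. To evaluate (1), choose $\mu$ so that the centers are uniform signs and the leaves of each star equal one common uniform sign, independently across stars and independently of the variables of $A''$. In the direction of the normalized sum of a star's leaves, $|\Theta|$ has eigenvalue $1/(2n)$ and $p$ has variance $n$. So (1) is at least $3n\log(3/2)$.

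## 6 Discussion

We have determined the worst-case GMF error of each pairwise cut, up to constants, when clusters have boundedly many neighbors and $\beta$ is bounded. Some dependence on both parameters is necessary.

For $\beta$, consider one binary edge of weight $\beta$. It has $\Psi=\log(1+\beta)$, whereas a point mass at the mode shows that $\mathcal E\le\log4$. The factor $\log(2+\beta)$ thus has the right order.

For $\Delta$, take an even number $k$ of single binary variables, with all couplings equal to $\frac12$ or all equal to $-\frac12$. The two models have the same $W^*$. In the first, identity (11) below, with $Z=\sum_ix_i$ plus a standard Gaussian, gives $\mathcal E\le\frac12\log(1+k^2)+\frac14$. In the second, take $\mu$ uniform. Every product $q$ has $\mathbb E_qf\le\frac14\|\mathbb E_qx\|^2\le\mathrm{KL}(q\|\mu)$, and the balanced configurations then give $\mathcal E\ge k/4-\log(k+1)$.

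Several questions remain. We have not found the best powers of $\Delta$, and the absolute constants in our lower bounds are far from optimized. Cross-border cliques of higher order can be included by adding the oscillation of their total potential to the upper bounds of Theorem 1, but we have no matching lower bound for them. Finally, $W^*$ can be evaluated for a given partition by convex optimization, but we give no algorithm for minimizing it over partitions or for finding the optimal fixed point.

## A Proofs

We write $|\cdot|$ for the Euclidean norm and $P_V$ for the orthogonal projection onto $V$. The volume of the unit ball in $\mathbb R^r$ is $\omega_r\le(2\pi e/r)^{r/2}$.

### A.1 Proof of Lemma 4

Zero rows and columns of $A$ can be deleted and restored at the end by padding with zeros, so assume that there are none.

The matrices $X=U_1U_2^t$ allowed in (4) are the off-diagonal blocks of positive semidefinite matrices with diagonal at most one. They form a compact convex set, and the determinant in (4) equals $\det(I+AX^t)$. In particular, the maximum is attained.

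Take the chosen maximizer, with $U_1^tAU_2=S$ diagonal, and delete the columns with $s_l=0$. The gradient of $\log\det(I+AX^t)$ at $X=U_1U_2^t$ is
$$G=(I+AX^t)^{-1}A=A-AU_2(I+S)^{-1}U_1^tA.$$
Multiplying out gives $GU_2=AU_2(I+S)^{-1}$ and $U_1^tG=(I+S)^{-1}U_1^tA$. Hence
$$U_1^tGU_2=\bar S:=S(I+S)^{-1},\qquad A=G+GU_2(I+S)U_1^tG.$$

By first-order optimality, $X$ maximizes $\operatorname{tr}(G^tX)$ over the convex set, with value $\operatorname{tr}\bar S=R$. This semidefinite program is strictly feasible. Duality gives nonnegative diagonal matrices $\Lambda_a$ with
$$\Pi=\begin{pmatrix}\Lambda_1&-G\\-G^t&\Lambda_2\end{pmatrix}\succeq0,\qquad\operatorname{tr}\Lambda_1+\operatorname{tr}\Lambda_2=2R.$$
Let $U$ be $U_1$ stacked on $U_2$. Then
$$0\le\operatorname{tr}(U^t\Pi U)=\sum_a\operatorname{tr}(U_a^t\Lambda_aU_a)-2R\le0.$$
Thus $\Pi U=0$ and $\operatorname{tr}(U_a^t\Lambda_aU_a)=\operatorname{tr}\Lambda_a$. The first identity says that $GU_2=\Lambda_1U_1$ and $G^tU_1=\Lambda_2U_2$. Consequently
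$$U_a^t\Lambda_aU_a=\bar S,\qquad\operatorname{tr}\Lambda_a=R,\qquad A=G+\Lambda_1U_1(I+S)U_2^t\Lambda_2. \tag{9}$$
A zero diagonal entry of $\Lambda_a$ would force a zero row or column in $G$, and by (9) in $A$. So $\Lambda_a\succ0$.

The matrix $M=\Lambda_1^{-1/2}G\Lambda_2^{-1/2}$ has norm at most one, because $\Pi\succeq0$. The matrices $O_a=\Lambda_a^{1/2}U_a\bar S^{-1/2}$ have orthonormal columns, and $MO_2=O_1$, $M^tO_1=O_2$. Complete them to a singular value decomposition
$$M=O_1O_2^t+O_1'S'O_2'^{\,t},\qquad0\preceq S'\preceq I.$$
By (9), $\Lambda_1^{-1/2}A\Lambda_2^{-1/2}=O_1(I+S)O_2^t+O_1'S'O_2'^{\,t}$. Define
$$F_a=\begin{pmatrix}(I+S)^{1/2}O_a^t\\ S'^{1/2}O_a'^{\,t}\end{pmatrix}\Lambda_a^{1/2},$$
and pad $S$ and $U_a$ with zeros for the second block. Then $F_1^tF_2=A$ and $F_aU_a=S^{1/2}$. Finally,
$$F_a^t(I+S)^{-1}F_a=\Lambda_a^{1/2}\big(O_aO_a^t+O_a'S'O_a'^{\,t}\big)\Lambda_a^{1/2}\preceq\Lambda_a.\qquad\blacksquare$$

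### A.2 The upper bounds

For a product $\rho$ over clusters and a pair of neighbors $e=(a,b)$, let
$$\tilde f_e=(x_a-\mathbb E_\rho x_a)^tA_e(x_b-\mathbb E_\rho x_b).$$
Then $\mathbb E_\rho\tilde f_e=0$ and $|\tilde f_e|\le4N_e$.

Finner's (1992) inequality states that $\mathbb E\prod_e h_e\le\prod_e(\mathbb Eh_e^\Delta)^{1/\Delta}$ for nonnegative functions of independent variables, provided that each variable enters at most $\Delta$ of the functions. Together with Hoeffding's lemma, it gives, for any set $\mathcal W$ of pairs,
$$\log\mathbb E_\rho\exp\sum_{e\in\mathcal W}\tilde f_e\le8\Delta\sum_{e\in\mathcal W}N_e^2. \tag{10}$$

**Theorem 2.** Let $q$ be a fixed point and take $\rho=q$. By (3), $p\propto q\exp\sum_e\tilde f_e$, so
$$\mathrm{KL}(q\|p)=\log\mathbb E_q\exp\sum_e\tilde f_e.$$
Use $\tilde f_e\le4N_e$ for the pairs with $4N_e\le8\Delta N_e^2$, and (10) for the others.

**Theorem 1.** Let $X\sim p$, and let $Z$ be a noisy observation of $X$ with finite mutual information $I(X;Z)$. Write $\pi_Z$ for the conditional law of $X$, and $\rho_Z$ for the product of its cluster marginals. With $\mu=\prod_a\mu_a$, the chain rule gives
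$$\mathrm{KL}(p\|\mu)+I(X;Z)=\mathbb E\,\mathrm{KL}(\pi_Z\|\mu)=\mathbb E\,\mathrm{KL}(\pi_Z\|\rho_Z)+\mathbb E\,\mathrm{KL}(\rho_Z\|\mu).$$
Since $\log\mathbb E_\mu e^f=\mathbb E_pf-\mathrm{KL}(p\|\mu)$, it follows that
$$\mathbb E\,\mathrm{KL}(\rho_Z\|p)=I(X;Z)+\mathbb E\big[\mathbb E_{\pi_Z}f-\mathbb E_{\rho_Z}f-\mathrm{KL}(\pi_Z\|\rho_Z)\big]. \tag{11}$$
With $\tilde f_e$ centered at $\rho_Z$, the difference of energies in (11) is $\sum_e\mathbb E_{\pi_Z}\tilde f_e$.

Call a pair *weak* if $12\Delta\Psi_e^2<\frac12\Psi_e+2R_e$, and *strong* otherwise. A weak pair has $\Psi_e<5/24$, so $N_e^2\le(e^{\Psi_e}-1)^2\le\frac32\Psi_e^2$. The Gibbs variational inequality and (10) give
$$\sum_{e\text{ weak}}\mathbb E_{\pi_Z}\tilde f_e-\mathrm{KL}(\pi_Z\|\rho_Z)\le12\Delta\sum_{e\text{ weak}}\Psi_e^2.$$

For each strong pair $e=(a,b)$, apply Lemma 4 to $A_e$ and set
$$\zeta_e=(F_1X_a+F_2X_b)/\sqrt2,\qquad Z_e=\zeta_e+g_e,$$
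with independent standard Gaussian vectors $g_e$. Let $Z$ be the collection of the $Z_e$. By (7), $\zeta_e^t(I+S)^{-1}\zeta_e\le2R_e$.

The $Z_e$ are conditionally independent given $X$, so $I(X;Z)\le\sum_eI(X;Z_e)$. The Gaussian maximum entropy bound and (8) yield
$$I(X;Z_e)\le\tfrac12\log\det(I+\operatorname{Cov}\zeta_e)\le\tfrac12(\Psi_e+R_e).$$

The inequality $u\cdot v\le\frac14|u+v|^2$ gives $\mathbb E_{\pi_Z}\tilde f_e\le\frac12\operatorname{tr}\operatorname{Cov}(\zeta_e\mid Z)$. Comparing the conditional mean with the estimator $S(I+S)^{-1}Z_e$, we obtain
$$\mathbb E\operatorname{tr}\operatorname{Cov}(\zeta_e\mid Z)\le\mathbb E|(I+S)^{-1}\zeta_e|^2+\sum_l\frac{s_l^2}{(1+s_l)^2}\le3R_e.$$
Each strong pair therefore contributes at most $\frac12\Psi_e+2R_e$ to (11). This proves the upper bounds in (i) and (ii).

For (iii), apply Lemma 4 to $\Theta$ and use the single vector $\zeta=(F_1X+F_2X)/\sqrt2$. Because $\Theta$ has zero diagonal blocks, the difference of energies in (11) is $\operatorname{tr}\operatorname{Cov}(F_1X,F_2X\mid Z)$. The same estimates give $\mathcal E\le\frac12\Psi(\Theta)+2R(\Theta)\le\frac52\Psi(\Theta)$. ∎

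### A.3 Two clusters: a lower bound from volume

We now prove the lower bound in (ii). Write $f(x,y)=x^tAy$ and use the notation of Lemma 4. We construct many pairs of states that are compatible with their own partners and incompatible with the others, much like a fooling set in communication complexity.

Let $r$ be the number of $s_l\ge1$, so that $r\le2R$, and let $v=\prod_{l\le r}\sqrt{s_l}$. Since $\log(1+s)-\max\{\log s,0\}\le2s/(1+s)$,
$$\log v\ge\tfrac12\Psi-R. \tag{12}$$
If $r=0$, then $\Psi\le2R$ and there is nothing to prove. Otherwise let $T_a$ consist of the first $r$ rows of $F_a$. By (7) and Cauchy–Schwarz,
$$|x^tAy-T_1x\cdot T_2y|\le2R\qquad\text{for }\|x\|_\infty,\|y\|_\infty\le1. \tag{13}$$

**A large packing.** Let $K_a=T_a[-1,1]^{n_a}$. The volume of this zonotope is $2^r$ times the sum of the absolute $r\times r$ minors of $T_a$. Let $U_a'$ consist of the first $r$ columns of $U_a$. Then $\det(T_aU_a')=v$, and every $r\times r$ minor of $U_a'$ is at most one in absolute value, by Hadamard's inequality. Cauchy–Binet now gives $\operatorname{vol}K_a\ge2^rv$.

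By (7), both $K_a$ lie in the ellipsoid $\{z:\sum_{l\le r}z_l^2/s_l\le2R\}$. Hence $\operatorname{vol}(K_1-K_2)\le2^r\omega_r(2R)^{r/2}v$. The function $z_0\mapsto\operatorname{vol}(K_1\cap(K_2+z_0))$ is supported on $K_1-K_2$ and integrates to $\operatorname{vol}K_1\operatorname{vol}K_2$. So for some $z_0$,
$$\operatorname{vol}\big(K_1\cap(K_2+z_0)\big)\ge\frac{2^rv}{\omega_r(2R)^{r/2}}.$$

Put $\delta^2=16R(1+2\beta)$, and let $z_1,\dots,z_L$ be a maximal $\delta$-separated subset of this intersection. Balls of radius $\delta$ around these points cover it, so
$$L\ge v\left(\frac r{\pi eR\sqrt{32(1+2\beta)}}\right)^r.$$
Using (12), $r\le2R$ and $r\log(R/r)\le R$, we get
$$\log L\ge\tfrac12\Psi-CR\log(2+\beta). \tag{14}$$

**The internal potentials.** Choose $x^i,y^i$ in the cubes with $T_1x^i=z_i$ and $T_2y^i=z_i-z_0$. We take them to be vertices of the respective solution polytopes, so each has at most $r$ coordinates outside $\{\pm1\}$. For binary variables, round those coordinates to the nearest sign. This changes any value $f(x^i,y^j)$ by at most $2r\beta\le4R\beta$. In both cases (13) gives
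$$f(x^i,y^j)=z_i\cdot(z_j-z_0)+\eta_{ij},\qquad|\eta_{ij}|\le\delta^2/8.$$

Set $h_1(i)=-\frac12|z_i|^2+z_i\cdot z_0-\eta_{ii}$ and $h_2(j)=-\frac12|z_j|^2$. Then
$$M_{ij}:=f(x^i,y^j)+h_1(i)+h_2(j)=-\tfrac12|z_i-z_j|^2+\eta_{ij}-\eta_{ii}.$$
Thus $M_{ii}=0$ and $M_{ij}\le-\frac14|z_i-z_j|^2$.

The $x^i$ are distinct, since $x^i=x^j$ would imply $M_{ij}+M_{ji}=M_{ii}+M_{jj}=0$. The same holds for the $y^i$. We may therefore take $\mu_a\propto e^{h_a}$ on these states. The resulting model is $p(i,j)\propto e^{M_{ij}}$, with normalizing constant at least $L$.

**The error.** Let $q=q_1q_2$ be supported on these states, and let $\bar z_a$ be the mean of $z_i$ under $q_a$. Write $H$ for Shannon entropy. Independence and the Gibbs variational inequality give
$$\mathbb E_qM+H(q)\le\sum_{a=1}^2\Big[H(q_a)-\tfrac14\mathbb E_{q_a}|z_i-\bar z_a|^2\Big]\le\sum_{a=1}^2\log\sum_ie^{-|z_i-\bar z_a|^2/4}.$$
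The balls of radius $\sqrt r$ around the $z_i$ are disjoint, and each has volume at least $2^r$. For $w$ in the $i$th ball, $e^{-|z_i-\bar z_a|^2/4}\le e^{r/4}e^{-|w-\bar z_a|^2/8}$. Integrating, each inner sum is at most $e^{r/4}(2\pi)^{r/2}\le e^{3r/2}$.

Hence $\mathrm{KL}(q\|p)\ge\log L-3r$. With (14), this proves (ii). ∎

### A.4 Two clusters: a lower bound from stability

The preceding bound is uninformative when $\Psi$ is comparable to $R$. In this section we show that, whatever the value of $\beta$,
$$\mathcal E\ge cR-C. \tag{15}$$
We use only $\pm1$ states, so the argument covers both types of variables.

The first step makes an optimal GMF solution close to prescribed distributions. It is an instance of duality for differences of convex functions (Toland, 1978), combined with the usual second-order stability condition of mean field theory.

**Lemma 5.** *Let $\nu_a$ be any distribution on $\{\pm1\}^{n_a}$, for $a=1,2$. There are distributions $q_a$ with $\mathrm{KL}(q_a\|\nu_a)\le2\mathcal E$, and subspaces $V_1$ and $V_2=V_1^\perp$, such that*
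$$\operatorname{Var}_{q_a}(u\cdot F_ax)\le|u|^2\qquad\text{for all }u\in V_a.$$

**Proof.** Restrict cluster $a$ to the support of $\nu_a$. For functions $h=(h_1,h_2)$ on these supports, let
$$\Phi(h)=\max_{q=q_1q_2}\big\{\mathbb E_q[f+h_1+h_2]+H(q)\big\}.$$
The convex function $\Phi(h)-\sum_a\mathbb E_{\nu_a}h_a$ is unchanged by adding constants to the $h_a$. When $\max h_a=0$ for both $a$, it is at least $-\|f\|_\infty+\sum_a(\min\nu_a)\|h_a\|_\infty$. It therefore has a minimizer $h$.

The subdifferential of $\Phi$ at $h$ is the convex hull of the maximizing pairs $(q_1,q_2)$. So there are finitely many maximizers $q^j$ and weights $w_j$ with $\nu_a=\sum_jw_jq_a^j$ for both $a$. Each $q^j$ is an optimal approximation to $p\propto e^{f+h_1+h_2}$, so $\mathrm{KL}(q^j\|p)\le\mathcal E$. Writing $p_a$ for the marginals of $p$,
$$\sum_jw_j\mathrm{KL}(q_a^j\|\nu_a)=\sum_jw_j\mathrm{KL}(q_a^j\|p_a)-\mathrm{KL}(\nu_a\|p_a)\le\mathcal E.$$
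Thus some $q=q^j$ satisfies $\sum_a\mathrm{KL}(q_a\|\nu_a)\le2\mathcal E$.

Let $\Sigma_a=\operatorname{Cov}_{q_a}(F_ax)$, and define $q_a'\propto q_a\exp(\theta\,u_a\cdot F_ax)$. As $q$ is a fixed point, $p\propto q\,e^{\tilde f}$. By optimality,
$$0\le\sum_a\mathrm{KL}(q_a'\|q_a)-\mathbb E_{q'}\tilde f=\theta^2\Big[\tfrac12u_1^t\Sigma_1u_1+\tfrac12u_2^t\Sigma_2u_2-u_1^t\Sigma_1\Sigma_2u_2\Big]+O(\theta^3).$$
This holds for all $u_1,u_2$, so $\|\Sigma_1^{1/2}\Sigma_2^{1/2}\|\le1$.

Let $V_1$ be spanned by the eigenvectors of $\Sigma_1$ with eigenvalue at most one. Any $u\in V_1^\perp$ can be written as $\Sigma_1^{1/2}u'$ with $|u'|\le|u|$, and then $u^t\Sigma_2u\le|u|^2$. ∎

We next construct $\nu_1,\nu_2$ for which such small variances cost order $R$ in relative entropy. Rounding through clipped Gaussian projections is a device from algorithms for Grothendieck-type problems (Charikar and Wirth, 2004; Alon and Naor, 2006).

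We use two results of Rudelson and Vershynin (2013, Theorem 2.1 and Corollary 2.4). Let $\xi$ have independent coordinates of mean zero and variance one, bounded by 2. For every matrix $M$, vector $b$ and $t\ge0$,
$$\mathbb P\big(|M\xi|>\|M\|_F+t\big)\le2e^{-ct^2/\|M\|^2},\qquad\mathbb P\big(|M\xi-b|<\tfrac12\|M\|_F\big)\le2e^{-c\|M\|_F^2/\|M\|^2}. \tag{16}$$

**Step 1: grouping.** Fix $\varepsilon=10^{-8}$ and $\tau=\varepsilon^{-3}$. In proving (15) we may assume $R\ge3\tau$.

Make each index with $s_l\ge\tau$ a group by itself. Collect the other indices greedily into groups whose $s_l$ sum to a value in $[\tau,2\tau)$, leaving a remainder of total less than $\tau$. If there are $d$ groups, then $R\le2\tau d+\tau$, so
$$d\ge R/(3\tau). \tag{17}$$

For signs $\sigma_l$, let $Q$ have one column $\sum_{l\in G}\sigma_le_l$ for each group $G$, where $e_l$ is the $l$th coordinate vector. Let $D$ be diagonal, with $D_{ll}=\sqrt{\tau/s_l}$ if $s_l\ge\tau$ and $D_{ll}=1$ otherwise. Then $D^2\preceq2\tau(I+S)^{-1}$, so Lemma 4 gives
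$$|DF_ax|^2\le2\tau\,x^t\Lambda_ax\qquad\text{for all }x. \tag{18}$$

The $d$ columns of $DS^{1/2}Q$ are orthogonal, with squared norms at least $\tau$. Let $Y$ be their span. It contains $e_l$ whenever $s_l\ge\tau$. Hence $D^{-1}$ preserves $Y$ and is the identity on $Y^\perp$.

**Step 2: the distributions $\nu_a$.** Let $g$ be standard Gaussian in $\mathbb R^d$, and put $w_a=\varepsilon U_aQg$. The vector $DF_aw_a=\varepsilon DS^{1/2}Qg$ is Gaussian, with
$$\operatorname{Cov}(DF_aw_a)\succeq\varepsilon^{-1}P_Y. \tag{19}$$

Let $\bar w_a$ be $w_a$ clipped coordinatewise to $[-\frac12,\frac12]$. Then $(w_a-\bar w_a)_i^2\le16(w_a)_i^6$. For independent uniform signs, Khintchine's sixth moment inequality, followed by Jensen's inequality in $g$, gives $\mathbb E_{\sigma,g}(w_a)_i^6\le15^2\varepsilon^6$. By (17) and (18),
$$\mathbb E_{\sigma,g}\sum_a|DF_a(w_a-\bar w_a)|^2\le14400\,\tau R\,\varepsilon^6\le43200\,d.$$
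Fix signs for which this bound holds in expectation over $g$. By Markov's inequality, the event
$$\mathcal G=\big\{|DF_a(w_a-\bar w_a)|\le300\sqrt d\ \text{ for }a=1,2\big\}$$
has probability at least $\frac12$.

Define $\nu_a$ by drawing $g$ conditioned on $\mathcal G$ and then drawing independent signs $x_i$ with means $(\bar w_a)_i$. Given $g$, we have $x=\bar w_a+\Gamma\xi$. Here $\Gamma$ is diagonal with $\frac34I\preceq\Gamma^2\preceq I$, and $\xi$ satisfies the hypotheses of (16).

**Step 3: a subspace of small variance.** Apply Lemma 5. On $Y$, the operators $M_a=P_YP_{V_a}P_Y$ sum to the identity. So for one value of $a$, which we now fix, the eigenvectors of $M_a$ with eigenvalue at least $\frac12$ span a space $Y_0\subseteq Y$ of dimension at least $d/2$.

For $y\in Y_0$ and $u=P_{V_a}y$, we have $|u|^2=y^tM_ay\ge\frac12|y|^2$ and $|P_Yu|^2=y^tM_a^2y\ge\frac12|u|^2$. Put $V=D^{-1}P_{V_a}Y_0$. The map $D^{-1}$ does not shorten the $Y$ component of a vector, and it fixes the $Y^\perp$ component. Therefore
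$$d/2\le\dim V\le d,\qquad|P_Yv|^2\ge\tfrac12|v|^2\quad\text{for }v\in V. \tag{20}$$

For $v=D^{-1}u\in V$, Lemma 5 gives
$$\operatorname{Var}_{q_a}(v\cdot DF_ax)=\operatorname{Var}_{q_a}(u\cdot F_ax)\le|u|^2\le|v|^2.$$
Let $T=P_VDF_a$ and $b=\mathbb E_{q_a}Tx$. Then $\mathbb E_{q_a}|Tx-b|^2\le d$, so the set
$$\mathcal B=\{x:|Tx-b|^2\le2d\}$$
has $q_a(\mathcal B)\ge\frac12$.

**Step 4: $\nu_a(\mathcal B)\le Ce^{-cd}$.** There are two cases.

Suppose first that $T$ has at least $d/4$ singular values that are at least 8. Let $P$ project onto the corresponding right singular vectors. For a fixed vector $b'$, every $x\in\mathcal B$ satisfies $|Px-b'|\le\sqrt{2d}/8$. For every $g$, we have $\|P\Gamma\|_F^2\ge3d/16$ and $\|P\Gamma\|\le1$. Since $\sqrt{2d}/8<\frac12\sqrt{3d/16}$, the second inequality of (16), applied conditionally on $g$, proves the claim.

Otherwise, let $V'$ be the orthogonal complement in $V$ of the left singular vectors with singular value at least 8. Its dimension $j$ lies in $[d/4,d]$, and $T'=P_{V'}DF_a$ has norm at most 8. Thus $\|T'\Gamma\|_F\le8\sqrt d$. By the first inequality of (16), $|T'(x-\bar w_a)|\le16\sqrt d$ except with conditional probability $2e^{-cd}$. Outside this exception, $\mathcal G$ and $x\in\mathcal B$ together imply
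$$|T'w_a-P_{V'}b|\le320\sqrt d.$$
By (19) and (20), before conditioning on $\mathcal G$ the vector $T'w_a$ is Gaussian on $V'$ with covariance at least $I/(2\varepsilon)$. Its density is at most $(\varepsilon/\pi)^{j/2}$. The last displayed event therefore has probability at most
$$(\varepsilon/\pi)^{j/2}\,\omega_j\,(320^2d)^{j/2}\le(8e\cdot320^2\varepsilon)^{j/2}\le e^{-d/4}.$$
Conditioning on $\mathcal G$ at most doubles this. The claim follows.

**Conclusion.** By data processing,
$$2\mathcal E\ge\mathrm{KL}(q_a\|\nu_a)\ge q_a(\mathcal B)\log\frac1{\nu_a(\mathcal B)}-\log2\ge cd-C.$$
Together with (17), this proves (15). ∎

### A.5 Completing the lower bounds

**One pair of clusters.** Let the sign vectors $x^*,y^*$ attain $N=N(A)$. Take $\mu_1$ uniform on $\pm x^*$ and $\mu_2$ uniform on $\pm y^*$. The model becomes $p(\sigma,\sigma')\propto e^{N\sigma\sigma'}$ on two signs. The uniform product is a fixed point, so
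$$\mathcal E_{\rm fix}\ge\log\cosh N\ge\tfrac25\min\{N,N^2\}. \tag{21}$$

Now let $q$ be any product on these signs, and put $\delta=\|q-p\|_1$. Then $|\mathbb E_q\sigma\sigma'|\le|\mathbb E_q\sigma|\le\delta$ and $|\mathbb E_q\sigma\sigma'-\tanh N|\le\delta$. Hence $\delta\ge\frac12\tanh N$. Pinsker's inequality and $N\ge\Psi/2$ give
$$\mathcal E\ge\tfrac18\tanh^2N\ge c\min\{1,\Psi^2\}.$$

If $\Psi\ge1$, this shows that $\mathcal E\ge c$, and (15) then gives $R\le C\mathcal E$. Part (ii) of Theorem 1 yields
$$\Psi\le2\mathcal E+CR\log(2+\beta)\le C\mathcal E\log(2+\beta).$$
Thus, for two clusters and every $A$,
$$\mathcal E\ge\frac{c\min\{\Psi,\Psi^2\}}{\log(2+\beta)}. \tag{22}$$

**Many clusters.** Say that two pairs of neighbors conflict if they share a cluster, or if a cluster of one is a neighbor of a cluster of the other. Each pair conflicts with at most $2\Delta(\Delta-1)$ others. Greedy coloring divides the pairs into at most $2\Delta^2$ classes without conflicts. One class carries at least $W^*/(2\Delta^2)$ of the sum defining $W^*$.

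Take $\mu_a$ to be a point mass for each cluster not covered by this class. These clusters exert linear fields on the remaining ones, and we cancel the fields by tilting the remaining $\mu_a$. The model is then a product of two-cluster models with freely chosen internal potentials, and their optimal errors add. Applying (22) to each gives the lower bound of Theorem 1(i).

A product of fixed points of the two-cluster models is a fixed point of the whole model. The same argument, with weights $\min\{N_{ab},N_{ab}^2\}$ and (21), therefore gives the lower bound of Theorem 2. ∎

### A.6 Proof of Corollary 3

The argument of A.2 uses only that each term of $f$ is bilinear in two vectors with entries in $[-1,1]$, each determined by one cluster. Each cluster now enters at most $m^2\Delta$ terms, which gives the upper bound.

For the lower bound, choose for each pair $(a,b)$ the letters $u,v$ that maximize $\Psi(A_{ab}^{uv})$. This retains at least a fraction $1/m^2$ of the pair's contribution to $W^*$. Restrict the variables of $C_a$ to $\{0,u\}$ and those of $C_b$ to $\{0,v\}$. All other features become constant. Up to internal terms, what remains is the binary model with matrix $A_{ab}^{uv}$. Apply (22) and the coloring argument of A.5. ∎
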